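\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\lin}{\Delta^{\mathrm{lin}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\numberwithin{equation}{section}

\begin{document}
\title{Estimating an Interior Principal Component\\ in One Pass with Nearly Linear Memory}
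\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Informative principal components often belong to eigenvalues in the interior of the spectrum. Standard one-pass algorithms reach the $i$-th component in dimension $p$ by tracking all components above it, which takes memory of order $ip$. We show that storing a polylogarithmic number of real $p$-vectors suffices for every $i$. We assume centred i.i.d.\ data of bounded kurtosis and a given interval that isolates the eigenvalue. Once the sample size $n$ exceeds an explicit threshold, our estimator has the classical first-order error of PCA, and its squared error attains the minimax rate up to an additive $n^{-10}$. For an interval of width comparable to the spectral gap, the threshold is, up to logarithms, the sample size that Hauser, Lember, Matzinger and Kangro derived for the full sample covariance, plus the trace divided by the width. For the evenly spaced spectra that motivated their work, this is optimal up to logarithms even among estimators with unlimited memory.
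\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a centred random vector $X\in\mathbb{R}^p$, for instance a vector of word frequencies, asset returns or gene expression levels. Let its covariance $\Sigma$ have eigenvalues $\lambda_1\geq\dots\geq\lambda_p>0$ and orthonormal eigenvectors $\mu_1,\dots,\mu_p$. In such data the first few eigenvectors tend to describe effects shared by all variables, while topics or sectors appear further down. We therefore wish to estimate a single $\mu_i$ whose index may be large. Our only distributional assumption is that, for some $\kappa\geq1$,
\begin{equation}\label{kurt}
\Ex\langle X,v\rangle^4\leq\kappa\,(v^\T\Sigma v)^2\qquad(v\in\mathbb{R}^p).
\end{equation}
Gaussian vectors satisfy this with $\kappa=3$.

We write $\theta$ for the angle between an estimate and $\mu_i$. After rescaling, the estimate equals $\mu_i+\Delta$ with $\Delta\perp\mu_i$, and $\sin\theta\leq\|\Delta\|$. Suppose that $\lambda_i$ is simple and that one can store $\widehat\Sigma=n^{-1}\sum_tX_tX_t^\T$. For fixed $p$ and large $n$, the error of its $i$-th eigenvector is to first order \cite{anderson}
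\begin{equation}\label{firstorder}
\lin=\sum_{j\neq i}\frac{\mu_j^\T(\widehat\Sigma-\Sigma)\mu_i}{\lambda_i-\lambda_j}\,\mu_j .
\end{equation}
With
\[
S_i:=\sum_{j\neq i}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},
\]
the expectation $\Ex\|\lin\|^2$ equals $S_i/n$ for Gaussian data and is at most $\kappa S_i/n$ under \eqref{kurt}.

When $p$ is large, the Davis--Kahan theorem guarantees an accurate estimate from about $\lambda_1\tr\Sigma/\gap_i^2$ Gaussian samples, where $\gap_i=\min_{j\neq i}|\lambda_j-\lambda_i|$. Hauser, Lember, Matzinger and Kangro \cite{hlmk} showed that, up to logarithms and under some side conditions, this can be reduced to
\begin{equation}\label{hlmk}
\frac{\lambda_i}{\gap_i}\sum_{j\neq i}\frac{\lambda_j}{|\lambda_j-\lambda_i|}.
\end{equation}
Relative bounds of this kind were developed further in \cite{jw,wahlseries}.

These results require access to $\widehat\Sigma$ or to the whole sample. A \emph{one-pass} algorithm reads each sample once and then discards it. For $i=1$, Oja's algorithm \cite{oja} does so with memory $O(p)$, and its error is governed by \eqref{hlmk}; see \cite{lwlz} and also \cite{jain}. Block versions of it and of the power method estimate the leading $k$-dimensional eigenspace with memory of order $kp$ \cite{hp,al,hnw}. Recent work treats averaged iterates \cite{prs} and gap-free guarantees \cite{gkty}. To isolate $\mu_i$ by these methods one needs $k\geq i$, so in the middle of the spectrum their memory is quadratic.

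Numerical analysis offers filters that aim directly at an interior eigenvalue \cite{neuhauser,wz}, but these use exact products with the matrix. The stochastic method of \cite{js} for spectral projections revisits a stored data set. We know of no earlier one-pass method for interior eigenvectors that combines nearly linear memory with a sample size close to \eqref{hlmk}. This paper provides one.

As is usual for interior eigenproblems, the eigenvector is specified by the location of its eigenvalue. We say that a target $z$ and a width $w$ \emph{isolate} $\lambda_i$ if
\begin{equation}\label{isolate}
0<w\leq z/10,\qquad|\lambda_i-z|\leq w/2,\qquad|\lambda_j-z|\geq w\quad(j\neq i).
\end{equation}
The largest possible width is of order $\min(\gap_i,\lambda_i)$. Put
\begin{equation}\label{psi}
\Psi:=\frac zw\Bigl(\frac zw+\sum_{j\neq i}\frac{\lambda_j}{|\lambda_j-\lambda_i|}\Bigr)+\frac{\tr\Sigma}{w},
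\qquad\ell:=\lceil\log_2(np)\rceil .
\end{equation}
For $w\asymp\gap_i$, the quantity $\Psi$ has the order of \eqref{hlmk} plus $\tr\Sigma/\gap_i$. If also $\lambda_1=O(\lambda_i)$, it is at most a constant multiple of one plus \eqref{hlmk}. We count memory in real numbers and time in arithmetic operations. Our main result is as follows.

\begin{theorem}\label{main}
For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, such that the following holds under \eqref{kurt} and \eqref{isolate}.

(a) A one-pass algorithm with inputs $n,z,w$ stores $O(p\log(z/w))$ numbers and performs $O(np)$ operations. If $n\geq C_\delta\kappa\Psi\ell^5$, then with probability at least $1-\delta$,
\[
\sin^2\theta\leq C_\delta\,\ell^3\,\frac{\kappa S_i}{n}+n^{-10}.
\]

(b) For $\varepsilon\in(0,1]$, a one-pass algorithm with inputs $n,z,w,\varepsilon,\delta$ stores at most $C_\delta p\ell^4/\varepsilon$ numbers and performs at most $C_\delta np\ell^3/\varepsilon$ operations. If $n\geq C_\delta\kappa\Psi\ell^{11}/\varepsilon^2$, then with probability at least $1-\delta$,
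\[
\|\Delta-\lin\|^2\leq\varepsilon\,\frac{\kappa S_i}{n}+n^{-10}
\qquad\text{and}\qquad
\sin^2\theta\leq C_\delta\frac{\kappa S_i}{n}+n^{-10}.
\]
\end{theorem}

Neither algorithm needs $i$, $\kappa$ or $\Psi$ as input. Part (b) reproduces the error vector \eqref{firstorder} itself, formed from all $n$ samples. Beyond the threshold, the memory restriction therefore costs nothing to first order. The following variant of the lower bounds of Wahl \cite{wahlvt} shows that the rate cannot be improved.

\begin{proposition}\label{lower}
Fix a spectrum in which $\lambda_i$ is simple, and let $0<q\leq1/2$. Suppose that an estimator, with unlimited memory and knowledge of the spectrum, achieves $\sin\theta\leq q$ with probability at least $0.9$ for every centred Gaussian law with this spectrum. Then $n\geq cS_i/q^2$ for an absolute constant $c>0$.
\end{proposition}

\begin{example}
Let $\lambda_j=2-j/p$ with $p\geq7$, and take $w=2/(3p)$. Two thirds of all targets $z\in[\lambda_p,\lambda_1]$ isolate their nearest eigenvalue. Here $S_i\asymp p^2$ and $\Psi\asymp p^2\log p$. Part (a) recovers the corresponding eigenvector to any fixed accuracy from $p^2\log^{O(1)}p$ samples with memory $O(p\log p)$. Every estimator needs order $p^2$ samples, and for $i\approx p/2$ a subspace method stores about $p^2/2$ numbers.

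Next take the model of \cite{hlmk}. It has $O(1)$ eigenvalues of order $p$, about $p^{1-\beta}$ eigenvalues of order $p^\beta$ with spacing of order $p^{2\beta-1}$, and remaining eigenvalues of size $O(1)$, where $0<\beta<1$. For $\lambda_i$ in the middle group and $w\asymp\gap_i$, we have $S_i\asymp p^{2-2\beta}$ and $\Psi=O(p^{2-2\beta}\log p)$. The sample size is again optimal up to logarithms, and it is sublinear in $p$ when $\beta>1/2$. For a typical index in this group, the memory falls from order $p^{2-\beta}$ to $O(p\log p)$.
\end{example}

Two questions remain open. For some spectra $\Psi$ is polynomially larger than $S_i$, and we do not prove that nearly linear memory forces the larger threshold. We also do not locate $\lambda_i$ from its index alone.

\section{Outline of the Proof}

Dividing the data by $\sqrt z$, we may assume $z=1$. All coordinates in the analysis refer to the basis $(\mu_j)$, and $Q=I-\mu_i\mu_i^\T$. The letters $c,C$ denote positive absolute constants, and $\iota=\sqrt{-1}$. We set
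\[
L=\lceil\log_2(1/w)\rceil\geq4,\qquad\alpha=1/L,\qquad R=w\Psi,\qquad\gamma_j=\min(1,|\lambda_j-1|).
\]
Write $X_tX_t^\T=\Sigma+E_t$. The matrices $E_t$ are i.i.d., real and symmetric. By \eqref{kurt} and the Cauchy--Schwarz inequality,
\begin{equation}\label{noise}
\Ex E_t=0,\qquad\Ex|(E_tv)_j|^2\leq\kappa\lambda_j\,v^*\Sigma v\qquad(v\in\mathbb{C}^p).
\end{equation}
Our lemmas use only these properties of the $E_t$. This will later allow us to apply them to amplified noise.

We first explain the difficulty informally, for a bounded spectrum. To resolve a width $w$ one applies a polynomial in $\Sigma$ of degree about $1/w$. Replacing a multiplication by $\Sigma$ with a batch of $b$ samples adds relative variance of about $\lambda_j/b$ to coordinate $j$. If we simulate the oscillation $e^{\iota t(\Sigma-I)}$, this noise persists for all $1/w$ steps. We then need $b\gtrsim\tr\Sigma/w$, and $\tr\Sigma/w^2$ samples in total. The power method for $I-c(\Sigma-I)^2$ damps the noise, but it takes $1/w^2$ steps and so leads to the same total.

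To reach $\Psi$, the noise in coordinate $j$ should be forgotten after about $1/|\lambda_j-1|$ steps. We achieve this by averaging oscillations of slightly different durations at every dyadic time scale. On each scale, the average damps the coordinates whose phases have drifted apart. The averages can be nested so that each scale occupies one vector of memory.

\paragraph{The filter.} Throughout, different copies of a random matrix use disjoint consecutive blocks of the stream, in the order in which they act. Given a batch size $b$, let
\[
\cB_t=\Bigl(I-\frac{\Sigma+E_t}{b}\Bigr)\cdots\Bigl(I-\frac{\Sigma+E_1}{b}\Bigr),\qquad\cB_0=I,
\]
and put
\[
\cA=\frac{\cB_b-(1-1/b)^bI}{100},\qquad\cD_b=\frac1b\sum_{t=0}^{b-1}\cB_t .
\]
With primes denoting independent copies, define
\begin{gather}
\cU_0=I+\iota\cA-\cA'\cA'',\qquad
\cU_{s+1}=\bigl(\alpha I+(1-\alpha)\,\cU_s'\bigr)\,\cU_s,\label{recursion}\\
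\cP_{s,b}=\operatorname{Re}\bigl(\overline{\cU_s'}\;\cU_s\bigr).\nonumber
\end{gather}
None of these matrices is formed. One sample acts by $y\mapsto y-X_t(X_t^\T y)/b$. To apply $\cU_{s+1}$, we compute $y=\cU_sv$, keep a copy of it, and return $\alpha y+(1-\alpha)\cU_s'y$. Thus $\cP_{s,b}$ reads $6\cdot2^sb$ samples, stores $O(s+1)$ vectors, and costs $O(p)$ operations per sample on average.

We say that a random matrix $\cF$ with diagonal mean has \emph{profile} $\nu=(\nu_j)$ if
\[
\Var\bigl((\cF v)_j\bigr)\leq\nu_j\|v\|^2\qquad(v\in\mathbb{C}^p,\ 1\leq j\leq p),
\]
and we write $|\nu|=\sum_j\nu_j$. The central estimate is part (iii) of the next lemma.

\begin{lemma}\label{filter}
Let $0\leq s\leq L$ and $b\geq C\kappa L^2R$. Then $\Ex\cP_{s,b}=\Diag(\pi_{s,j})$ with $0\leq\pi_{s,j}\leq1$, and the following hold uniformly in $b$.

(i) $\pi_{s,j}\leq1-c\alpha\min(1,4^s\gamma_j^2)$ for all $j$.

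(ii) $\pi_{s,i}\geq1-\alpha2^{s-L}$, and $\pi_{L,j}\leq(1-c\alpha)\pi_{L,i}$ for $j\neq i$.

(iii) Both $\cP_{s,b}$ and its transpose have a profile with
\[
\nu_j\leq\frac{C\kappa\lambda_j}{b}\min\Bigl(2^s,\frac L{\gamma_j}\Bigr),\qquad|\nu|\leq\frac{C\kappa LR}{b}.
\]
\end{lemma}

\paragraph{The algorithms.} Given a budget of $N$ samples and a large absolute integer $C_1$, put
\[
K'=C_1L,\qquad K=\ell K',\qquad b=\bigl\lfloor N/(20K2^L)\bigr\rfloor .
\]
Let $\cW$ be a product of $K$ copies of $\cP_{L,b}$. Let $\cH$ consist of the following steps:
\begin{enumerate}
\item apply a copy of $\cW$;
\item for $s=L,L-1,\dots,0$, apply $K'$ copies of $\cP_{s,\,2^{L-s}b}$;
\item apply $\cD_{2^Lb}$.
\end{enumerate}
Step 1 selects $\mu_i$. Step 2 uses shorter filters with larger batches to remove the noise left in distant coordinates. Step 3 does the same for eigenvalues much larger than $1$.

\begin{lemma}\label{programs}
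Let $N\leq n$ and $\tau:=\kappa\Psi\ell^5/N\leq c$. Then $\cW$ and $\cH$ each read at most $N$ samples, and the following hold.

(i) Let $g$ be an independent standard Gaussian vector, $v=\cW g$ and $\delta\in(0,1)$. With probability at least $1-\delta-C\tau$, we have $v_i\neq0$ and $\|Qv\|^2\leq C\tau\delta^{-3}v_i^2$.

(ii) After multiplication of $\cH$ by a deterministic scalar, $\Ex\cH=\Diag(h_j)$ with $h_i=1$ and $|h_j|\leq n^{-6}$ for $j\neq i$. Moreover, $\cH$ has a profile with
\[
\nu_i\leq C\tau,\qquad\sum_{j\neq i}\nu_j\leq V:=C\kappa\ell^3S_i/N .
\]
\end{lemma}

The algorithm of Theorem \ref{main}(a) takes $N=\lfloor n/2\rfloor$ and returns the direction of $\cH\cW g$. Its error has an extra logarithmic factor because $\cH$ weights the samples unequally. For part (b) we average runs of $\cH$ that start at random positions in the stream, which equalises the weights.

Several ingredients come from earlier work. Filtering by averaged time evolution appears in \cite{neuhauser}, and compositions of quadratic polynomials are used for spectral projectors in \cite{niklasson}. Step 2 resembles the smoothing sweep of a multigrid method, and Step 3 is iterate averaging \cite{pj}. The treatment of the Gaussian start follows \cite{jain}. The final average is in the spirit of incomplete $U$-statistics \cite{blom}. The new ingredient is the recursion \eqref{recursion} together with its variance bound.

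\section{Technical Details}

Let $\cF$ have mean $\Diag(f_j)$ and profile $\nu$, and let $y$ be a random vector independent of $\cF$. Conditioning on $y$ gives
\begin{equation}\label{step}
\Var\bigl((\cF y)_j\bigr)\leq|f_j|^2\Var(y_j)+\nu_j\,\Ex\|y\|^2 .
\end{equation}
The same inequality holds with second absolute moments in place of both variances. If all $|f_j|\leq1$, it follows that
\begin{equation}\label{growth}
\Ex\|\cF y\|^2\leq(1+|\nu|)\,\Ex\|y\|^2 .
\end{equation}
Hence, if $\cG$ is independent of $\cF$, has a diagonal mean of norm at most $1$, and has profile $\nu'$, then $\cF\cG$ has profile
\begin{equation}\label{product}
|f_j|^2\nu_j'+(1+|\nu'|)\,\nu_j .
\end{equation}
We need two preliminary lemmas. The first concerns a single batch.

\begin{lemma}\label{base}
Let $b\geq2\kappa\tr\Sigma$ and $\varphi(\lambda)=(1-\lambda/b)^b$. Then $\cB_b$ and its transpose have mean $\varphi(\Sigma)$ and profile $\kappa\lambda_j/b$. The matrix $\cD_b$ has mean $\Diag((1-\varphi(\lambda_j))/\lambda_j)$ and profile $\kappa\lambda_j\min(1,\lambda_j^{-2})/b$.
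\end{lemma}

\begin{proof}
The means follow from independence. Put $v_t=\cB_tv$. By \eqref{noise} and $\lambda_1+\kappa\tr\Sigma\leq b$,
\[
\Ex\|v_t\|^2\leq\Ex\|v_{t-1}\|^2-b^{-1}\,\Ex\,v_{t-1}^*\Sigma v_{t-1}.
\]
Therefore $\sum_t\Ex\,v_{t-1}^*\Sigma v_{t-1}\leq b\|v\|^2$. In the expansion
\[
v_k-\Ex v_k=-\frac1b\sum_{t\leq k}(I-\Sigma/b)^{k-t}E_tv_{t-1},
\]
the summands are martingale differences. Since $0\leq1-\lambda_j/b\leq1$, inequality \eqref{noise} gives the profile of $\cB_b$. Its transpose has the same law. In $(\cD_bv)_j$, the term $-(E_tv_{t-1})_j/b$ has a nonnegative coefficient that is at most $b^{-1}\sum_{k=0}^{b-1}(1-\lambda_j/b)^k\leq\min(1,1/\lambda_j)$. This gives the last claim.
\end{proof}

The second lemma concerns the scalar version of \eqref{recursion}. For real $a$ with $|a|\leq1/100$, let
\begin{gather*}
u_0=1+\iota a-a^2,\qquad u_{s+1}=u_s\bigl(\alpha+(1-\alpha)u_s\bigr),\\
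d_s(a)=1-|u_s|^2,\qquad\rho_s(a)=1+(1-\alpha)|u_s|^2 .
\end{gather*}
Since $|u_0|^2=1-a^2+a^4\leq1$, every $u_s$ lies in the closed unit disc.

\begin{lemma}\label{scalar}
For $0\leq s\leq L$ there is a number $\sigma_s^2\in[\alpha4^s/8,\ 2^s+\alpha4^s]$, independent of $a$, such that
\begin{align}
0.9\,\sigma_s^2a^2\leq d_s(a)&\leq1.1\,\sigma_s^2a^2&&\text{if }2^s|a|\leq1/10,\label{near}\\
d_s(a)&\geq2.8\cdot10^{-4}\alpha&&\text{if }2^s|a|>1/10.\label{far}
\end{align}
Moreover,
\begin{equation}\label{lifetime}
\prod_{k<s}\rho_k(a)\leq\min\bigl(2^s,\ CL/|a|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The map $u\mapsto\alpha u+(1-\alpha)u^2$ is the generating function of an offspring law with mean $M=2-\alpha$ and variance $\alpha(1-\alpha)$. Hence $u_s=\Ex u_0^Z$, where $Z\in[1,2^s]$ is the size of generation $s$ of the corresponding Galton--Watson process. Put
\[
\sigma_s^2=\Ex Z+\Var Z=M^s+\alpha M^{s-1}(M^s-1).
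\]
For $s\leq L$ we have $2^{s-1}\leq M^s\leq2^s$. Together with $\sigma_s^2\geq\alpha M^{2s-1}$, this gives the stated range.

Let $Z'$ be an independent copy of $Z$, and let $\vartheta=\arg u_0$. Then
\[
d_s=\Ex\bigl[1-|u_0|^{Z+Z'}\bigr]+\Ex\bigl[|u_0|^{Z+Z'}\bigl(1-\cos(\vartheta(Z-Z'))\bigr)\bigr].
\]
We have $a^2(1-a^2)\leq-2\log|u_0|\leq a^2$ and $|\vartheta-a|\leq2|a|^3$. If $2^s|a|\leq1/10$, then $a^2(Z+Z')/2\leq10^{-3}$ and $|\vartheta(Z-Z')|\leq0.101$. The two integrands therefore lie within one per cent of $a^2(Z+Z')/2$ and $a^2(Z-Z')^2/2$, respectively. This proves \eqref{near}.

By convexity,
\begin{equation}\label{convex}
|\alpha+(1-\alpha)u_s|^2\leq\alpha+(1-\alpha)|u_s|^2 .
\end{equation}
Consequently,
\begin{equation}\label{dissipation}
d_{s+1}=d_s+|u_s|^2\bigl(1-|\alpha+(1-\alpha)u_s|^2\bigr)\geq\rho_sd_s\geq d_s .
\end{equation}
Suppose that $2^s|a|>1/10$. Choose $r<s$ with $1/20<2^r|a|\leq1/10$. Then \eqref{near} gives $d_s\geq d_r\geq0.9\alpha/3200$, which proves \eqref{far}. Using $\rho_k\leq2$ for $k<r$ and \eqref{dissipation} for $k\geq r$, we obtain
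\[
\prod_{k<s}\rho_k\leq2^r\,\frac{d_s}{d_r}\leq\frac{2^r}{d_r}\leq\frac{CL}{|a|}.
\]
The bound $2^s$ always holds, and it implies \eqref{lifetime} when $2^s|a|\leq1/10$.
\end{proof}

Inequality \eqref{dissipation} explains why the recursion works. We shall see that one level multiplies the noise in a coordinate by essentially at most $\rho_s$. It multiplies the damping $d_s$ by at least the same factor, and $d_s$ cannot exceed $1$.

\medskip
\begin{proof}[Proof (Lemma \ref{filter})]
Since $R\geq\tr\Sigma$, Lemma \ref{base} applies. The mean of $\cA$ has entries $a_j=(\varphi(\lambda_j)-\varphi(1))/100$, so $|a_j|\leq1/100$. By independence, $\pi_{s,j}=1-d_s(a_j)$.

The function $\varphi$ decreases on $[0,b]$. As $b\geq4$, the quantity $|\varphi'(\lambda)|=(1-\lambda/b)^{b-1}$ lies in $[c,1]$ on $[0,2]$, and it varies by a factor of at most $5/4$ on $[0.9,1.1]$. Thus $|a_j|\geq c\gamma_j$, and (i) follows from \eqref{near} and \eqref{far}.

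Put $\omega=(w/200)\max_{[0.9,1.1]}|\varphi'|$. By \eqref{isolate},
\[
|a_i|\leq\omega,\qquad|a_j|\geq1.6\,\omega\quad(j\neq i),\qquad c\leq2^L\omega\leq1/100 .
\]
Since $2^{-L}\leq\alpha$, inequality \eqref{near} yields
\[
d_s(a_i)\leq1.1\,(2^s+\alpha4^s)\,\omega^2\leq2.2\cdot10^{-4}\,\alpha\,2^{s-L}.
\]
Let $j\neq i$. If $2^L|a_j|>1/10$, then \eqref{far} gives $d_L(a_j)-d_L(a_i)\geq c\alpha$. Otherwise \eqref{near} gives
\[
d_L(a_j)-d_L(a_i)\geq(0.9\cdot1.6^2-1.1)\,\sigma_L^2\omega^2\geq c\alpha .
\]
This proves (ii).

For (iii) we construct a profile $\nu^{(s)}$ that is valid for both $\cU_s$ and $\cU_s^\T$. By Lemma \ref{base} and \eqref{product}, the factor $1/100$ in $\cA$ allows us to take $\nu_j^{(0)}=\kappa\lambda_j/b$. The left factor in \eqref{recursion} has profile $(1-\alpha)^2\nu^{(s)}$. Apply \eqref{product} to $\cU_{s+1}$ and to its transpose. The entry $\nu_j^{(s)}$ is multiplied by at most $1+|\nu^{(s)}|$ times
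\[
|\alpha+(1-\alpha)u_s|^2+(1-\alpha)^2
\qquad\text{and}\qquad
(1-\alpha)^2|u_s|^2+1,
\]
respectively, where $u_s$ is evaluated at $a_j$. By \eqref{convex}, both expressions are at most $\rho_s(a_j)$. We may therefore take
\[
\nu_j^{(s+1)}=(1+|\nu^{(s)}|)\,\rho_s(a_j)\,\nu_j^{(s)} .
\]

Assume inductively that $|\nu^{(k)}|\leq1/L$ for all $k<s$. Then $\prod_{k<s}(1+|\nu^{(k)}|)\leq e$, and \eqref{lifetime} gives
\[
\nu_j^{(s)}\leq\frac{C\kappa\lambda_j}{b}\min\Bigl(2^s,\frac L{\gamma_j}\Bigr).
\]
Now $\lambda_i2^s\leq C/w$. For $j\neq i$, condition \eqref{isolate} implies
\begin{equation}\label{compare}
|\lambda_j-\lambda_i|\leq\tfrac32|\lambda_j-1|,
\end{equation}
so that $\lambda_j/\gamma_j\leq\lambda_j+\frac32\lambda_j/|\lambda_j-\lambda_i|$. Summing over $j$ gives $|\nu^{(s)}|\leq C\kappa LR/b$. By the assumption on $b$ this is at most $1/L$, which completes the induction.

Finally, \eqref{product} shows that $\overline{\cU_s'}\,\cU_s$ and its transpose have profile $3\nu^{(s)}$. Taking the real part preserves this bound on real vectors, and hence on complex vectors.
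\end{proof}

\begin{proof}[Proof (Lemma \ref{programs})]
From $n\geq N\geq\Psi\geq w^{-2}$ we get $\ell\geq L+1$. Thus $\cH$ reads at most $13K2^Lb\leq N$ samples. We have $2^Lb\asymp N/(L\ell)$, so $\bar\nu:=C\kappa LR/b$ satisfies
\begin{equation}\label{small}
K\bar\nu\leq C\kappa\Psi L^3\ell^2/N\leq C\tau .
\end{equation}
In particular, Lemmas \ref{filter} and \ref{base} apply to every batch size used. We choose $C_1$ so large that, with the constant $c$ of Lemma \ref{filter},
\[
(1-c\alpha)^{K'}\leq1/8,\qquad(1-c\alpha/2)^K\leq(np)^{-7}.
\]
Divide each factor of $\cW$ by $\pi_{L,i}\geq3/4$, which changes no direction. Its mean then has entry $1$ at $i$ and entries in $[0,1-c\alpha]$ elsewhere. The factor and its transpose have profiles of total mass at most $\bar\nu$.

(i) Let $\cW_k$ be the product of the first $k$ factors. By \eqref{growth}, applied to the transposes,
\[
\Ex\|\cW_k^\T\mu_i\|^2\leq(1+\bar\nu)^K\leq2 .
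\]
Put $x_k=\Ex\|Q\cW_k\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Applying the second-moment form of \eqref{step} to each column gives
\[
x_{k+1}\leq(1-c\alpha)x_k+\bar\nu(x_k+2)\leq(1-c\alpha/2)x_k+2\bar\nu .
\]
Hence $x_K\leq p(np)^{-7}+2K\bar\nu\leq C\tau$, and so $\Ex\|Qv\|^2\leq C\tau$.

By \eqref{step} and \eqref{growth}, the entry $\cW_{ii}$ has mean $1$ and variance at most $2K\bar\nu$. It therefore exceeds $1/2$ with probability at least $1-C\tau$. Given such a $\cW$, the variable $v_i$ is centred Gaussian with variance at least $1/4$. Thus $|v_i|\leq\delta/4$ has conditional probability at most $\delta/2$. Markov's inequality for $\|Qv\|^2$ completes the proof of (i).

(ii) For the moment we leave Steps 2 and 3 unnormalised. All their mean entries lie in $[0,1]$. By Lemmas \ref{filter}(ii) and \ref{base}, the product of their $i$-th entries is at least
\[
\tfrac12\prod_{s=0}^L(1-\alpha2^{s-L})^{K'}\geq\tfrac12e^{-4C_1}.
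\]
The final normalisation thus costs only an absolute factor. It follows that $|h_j|\leq C(np)^{-7}\leq n^{-6}$ for $j\neq i$, because $\tau\leq c$ forces $n$ to be large.

Fix a unit input vector. The total masses of the profiles of all factors sum to at most $CK\bar\nu\leq C\tau$. By \eqref{growth}, every intermediate vector has second moment at most $2$. Then \eqref{step} gives $\nu_i\leq C\tau$.

Now fix $j\neq i$, and put $\xi_s=\kappa\lambda_j4^s/(2^Lb)$. By Lemma \ref{filter}(iii), each factor of level $s$ adds at most $C\xi_s$ to the variance of coordinate $j$. Summing a geometric series, we see that this variance is at most $CL\xi_L$ after Step 1. Level $s$ of Step 2 adds at most $CL\xi_s$.

Let $r\in\{0,\dots,L\}$ be the least integer with $2^r\gamma_j\geq1$. By Lemma \ref{filter}(i), each level $s\geq r$ multiplies the variance that it inherits by at most $1/8$. The other levels do not increase inherited variance. After Step 2 the variance is therefore at most
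\[
CL\sum_{s=0}^L8^{-\max(s-r,0)}\xi_s\leq CL\xi_r\leq\frac{CL\kappa\lambda_j}{\gamma_j^2\,2^Lb}.
\]
Step 3 multiplies it by at most $\min(1,\lambda_j^{-2})$ and adds at most $2\kappa\lambda_j\min(1,\lambda_j^{-2})/(2^Lb)$. Since $\gamma_j\max(1,\lambda_j)\geq|\lambda_j-1|$, we conclude that
\[
\nu_j\leq\frac{C\kappa L^2\ell}{N}\,\frac{\lambda_j}{(\lambda_j-1)^2}.
\]
Summing over $j\neq i$, and using \eqref{compare} and $\lambda_i\geq0.95$, proves (ii).
\end{proof}

We can now prove the main result.

\medskip
\begin{proof}[Proof (Theorem \ref{main})]
(a) Take $N=\lfloor n/2\rfloor$. By choosing $C_\delta$ large, we can make $\tau$ as small as required in terms of $\delta$. By Lemma \ref{programs}(i), with probability at least $1-\delta/2$ the vector $v=\cW g$ can be rescaled so that $v_i=1$ and $\|Qv\|\leq1$.

Given such a $v$, Lemma \ref{programs}(ii) shows that $(\cH v)_i$ has mean $1$ and variance at most $C\tau$, and that $\Ex\|Q\cH v\|^2\leq2V+n^{-12}$. The inequalities of Chebyshev and Markov give the error bound. The bounds on memory and time follow from the description of the filter.

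(b) For a large absolute constant $C_2$, let
\[
m=\lceil C_2\ell^3/(\delta\varepsilon)\rceil,\qquad N=\lfloor n/(m+2)\rfloor .
\]
The assumption on $n$ lets us make $m\tau$ as small as required in terms of $\delta$. In particular, $N\geq m+2$. We let $\cH$ read exactly $N$ samples by ignoring any surplus.

The algorithm computes $v=\cW g$ from the first $N$ samples. It then runs $m$ processes in parallel on the rest of the stream. Each process skips an independent uniform number of samples from $\{0,\dots,N-1\}$. It then computes $\cH v$ on each of $m$ consecutive blocks of length $N$, always with the same input $v$. The output is the direction of the average $\eta=\cH_{\rm av}v$ of these $m^2$ vectors. This takes $O(mLp)$ memory and $O(mnp)$ operations.

We first show that
\begin{equation}\label{efficient}
\Ex\|Q\cH_{\rm av}\mu_i-\lin\|^2\leq C\Bigl(\frac V{m^2}+\frac{\kappa S_i}{mn}\Bigr)\leq\frac{C\kappa\ell^3S_i}{mn}.
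\end{equation}

\emph{Terms of higher order.} The matrix $\cH$ is affine in each $E_t$ separately, and $Q\,\Ex\cH\mu_i=0$. Hence $Q\cH\mu_i=\sum_{k\geq1}F_k$, where $F_k$ is a sum of multilinear forms in $k$ distinct matrices $E_t$. Forms that involve different sets of indices are orthogonal in $L^2$.

Replace every $E_t$ by $\sqrt m\,E_t$. Then \eqref{noise} holds with $m\kappa$ in place of $\kappa$, and the parameters of $\cH$ do not change. As $m\tau\leq c$, Lemma \ref{programs}(ii) still applies and gives $\sum_km^k\,\Ex\|F_k\|^2\leq mV$. Therefore
\[
\Ex\|F_1\|^2\leq V,\qquad\sum_{k\geq2}\Ex\|F_k\|^2\leq V/m .
\]
Given its offset, a process uses $m$ independent blocks. The terms with $k\geq2$ in its average thus have second moment at most $V/m^2$. By convexity, the same bound holds after averaging over the processes.

\emph{The linear term.} Write $F_1=\sum_{t=1}^N\cL_t(E_t)$ with deterministic linear maps $\cL_t$. If all the matrices $\Sigma+E_t$ equal one real symmetric matrix $Y$, then $\cH=h(Y)$ for a fixed real polynomial $h$ with $h(\lambda_j)=h_j$. Differentiating at $Y=\Sigma$ in a symmetric direction $E$ gives
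\begin{equation}\label{sumrule}
\sum_{t=1}^N\cL_t(E)=\sum_{j\neq i}\frac{1-h_j}{\lambda_i-\lambda_j}\,E_{ji}\,\mu_j .
\end{equation}

The linear term of one process has second moment at most $V/m$. Given the data, the $m$ processes are i.i.d. Their average therefore differs by at most $V/m^2$ in mean square from its conditional expectation, which is
\[
\frac1{mN}\sum_{k=1}^n\ \sum_{t\in I_k}\cL_t(E_k),\qquad
I_k=\{1\leq t\leq N:\ N\leq k-t<(m+1)N\}.
\]
Here $E_k$ belongs to the $k$-th sample of the whole stream. We compare this sum with $\lin$ one sample at a time. Contributions of different samples are independent and centred, so their second moments add.

For $2N\leq k\leq(m+1)N$, the set $I_k$ is all of $\{1,\dots,N\}$, and \eqref{sumrule} applies. Since
\[
\Bigl|\frac{1-h_j}{mN}-\frac1n\Bigr|\leq\frac C{mn},
\]
inequality \eqref{noise} shows that these samples contribute at most $C\kappa S_i/(m^2n)$ to the mean square difference.

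There are at most $4N$ other samples. For each of them, the Cauchy--Schwarz inequality gives $\Ex\|\sum_{t\in I_k}\cL_t(E_k)\|^2\leq NV$. Together they contribute at most
\[
8N\Bigl(\frac{NV}{(mN)^2}+\frac{\kappa S_i}{n^2}\Bigr)\leq C\Bigl(\frac V{m^2}+\frac{\kappa S_i}{mn}\Bigr).
\]
This proves \eqref{efficient}.

\emph{Conclusion.} By Lemma \ref{programs}(i), with probability at least $1-\delta/2$ we can rescale $v$ so that $v=\mu_i+Qv$ and $\|Qv\|^2\leq1/m$. The matrix $\cH_{\rm av}$ is independent of $v$. For such a $v$, Lemma \ref{programs}(ii) and the independence of the blocks within a process give
\[
\Ex\bigl[\|Q\cH_{\rm av}Qv\|^2\,\big|\,v\bigr]\leq V/m^2+n^{-12},\qquad
\Ex\bigl[(\eta_i-1)^2\,\big|\,v\bigr]\leq C\tau .
\]
Combine these bounds with \eqref{efficient} and $\Ex\|\lin\|^2\leq\kappa S_i/n$. By Markov's inequality, with probability at least $1-\delta$ we have simultaneously
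\begin{gather*}
\|Q\eta-\lin\|^2\leq\frac C\delta\Bigl(\frac{\kappa\ell^3S_i}{mn}+n^{-12}\Bigr),\\
\|\lin\|^2\leq\frac{C\kappa S_i}{\delta n},\qquad(\eta_i-1)^2\leq\frac1{4m}.
\end{gather*}
Since $\Delta=Q\eta/\eta_i$, on this event
\[
\|\Delta-\lin\|\leq2\|Q\eta-\lin\|+2|\eta_i-1|\,\|\lin\| .
\]
Both assertions follow by taking first $C_2$ and then $C_\delta$ large enough.
\end{proof}

The lower bound follows by integration by parts on the orthogonal group, as in \cite{wahlvt}. We add a cutoff to obtain a statement in probability.

\medskip
\begin{proof}[Proof (Proposition \ref{lower})]
Let $U$ be Haar distributed on $O(p)$, and let the data be Gaussian with covariance $U\Diag(\lambda)U^\T$. Let $\widehat\mu$ be the estimate, normalised to unit length, and put $\zeta=U^\T\widehat\mu$. Then $\sin^2\theta=1-\zeta_i^2$.

Choose a $C^1$ function $\chi:[0,1]\to[0,1]$ that equals $1$ on $[0,q^2]$, vanishes on $[2q^2,1]$, and satisfies $|\chi'|\leq1.1/q^2$. For $j\neq i$, put $f_j=\zeta_i\zeta_j\,\chi(1-\zeta_i^2)$. Its derivative under rotation in the $(i,j)$ plane is
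\[
\dot f_j=(\zeta_i^2-\zeta_j^2)\,\chi(1-\zeta_i^2)+2\zeta_i^2\zeta_j^2\,\chi'(1-\zeta_i^2).
\]
This is at least $1/2$ when $\sin\theta\leq q$, and it is always at least $-4.4$. Hence $\Ex\dot f_j\geq0.01$.

Rotating columns $i$ and $j$ of $U$ preserves Haar measure and therefore preserves $\Ex f_j$. Differentiating in the angle shows that $|\Ex\dot f_j|$ equals the absolute expectation of $f_j$ times the score. The Fisher information for this angle is $n(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)$. By the Cauchy--Schwarz inequality,
\[
\Ex f_j^2\geq10^{-4}\,\frac{\lambda_i\lambda_j}{n(\lambda_i-\lambda_j)^2}.
\]
Since $\sum_{j\neq i}f_j^2\leq2q^2$, summing over $j$ gives $n\geq S_i/(2\cdot10^4q^2)$.
\end{proof}

\end{document}
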